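# Long-horizon control of the two-dimensional Navier-Stokes equations with randomly perturbed data: decay of sensitivity and a polynomial convergence radius for the SQP-method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for two-dimensional no-slip flow on a long time interval $(0,T)$. Control and observation are distributed over the whole domain, and the control is confined to a box with zero in its interior. We impose no smallness, stabilizability, second-order or strict complementarity condition. Instead, the target and the size of the box are perturbed at random by an arbitrarily small amount. With probability at least $1-\eta$, the global solution is then unique and $L^\infty$-stable, with constants polynomial in $T$. The SQP-method with a trust region converges quadratically from a neighborhood of the optimal state, control and adjoint whose radius is a negative power of $T$. The exponent does not depend on the viscosity. Outside a fraction $\eta$ of the time axis, the first-order sensitivity of the solution decays exponentially in time, with constants independent of $T$.

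**Key words.** Optimal control, Navier-Stokes equations, control constraints, SQP-method, decay of sensitivity, smoothed analysis

**AMS subject classifications.** Primary 49K40, Secondary 49M37, 76D55

## 1. Introduction

The subject of this article is the problem
$$\min J(y,u)=\frac{\alpha_T}{2}\int_\Omega|y(T)-y_T|^2dx+\frac12\int_Q\big(\alpha_Q|y-y_Q|^2+\alpha_R|\operatorname{curl}y|^2+\gamma|u|^2\big)\,dx\,dt\tag{1.1}$$
subject to
$$\begin{aligned}y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla p&=f+u,\qquad \operatorname{div}y=0\quad\text{in }Q=\Omega\times(0,T),\\ y|_{\partial\Omega}&=0,\qquad y(0)=y_0,\end{aligned}\tag{1.2}$$
and to the constraint
$$u\in U_r=\{u\in L^2(Q)^2:\ r\,u_{a,i}\le u_i\le r\,u_{b,i}\text{ a.e.},\ i=1,2\}.$$
The domain $\Omega\subset\mathbb R^2$ is bounded and smooth, $\nu,\gamma,\alpha_Q>0$, and $\alpha_T,\alpha_R\ge0$. The data are bounded, and the bounds $u_a<0<u_b$ stay away from zero. We are interested in large $T$. The force $f$ may drive an unstable or chaotic flow, and the box may be far too small to suppress it.

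Wachsmuth [21] established $L^\infty$-stability and local quadratic convergence of the SQP-method for this type of problem under a second-order sufficient condition. In discussing his computations he names two difficulties: one does not know whether the condition holds, and convergence appears to deteriorate as $T$ grows.

Both difficulties persist. The convergence theory, from [12, 20] to the recent work [3], assumes a second-order condition and does not quantify the role of $T$. Gronwall's lemma gives constants of size $e^{CT}$, and rapid growth of adjoints is an observed obstacle in flow control [15]. Estimates uniform in $T$ are available under additional hypotheses. Na and Anitescu [14] assume uniform second-order and controllability conditions. Grüne, Schaller and Schiela [11] assume a uniformly invertible linearized optimality system. Zamorano's turnpike theorem for Navier-Stokes flow [22] requires a small tracking term.

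We show that an arbitrarily small random perturbation can replace such hypotheses, in the spirit of smoothed analysis [16]. Let $0<\sigma\le1$ and $0<\eta<1$. We add to a given target the random field (2.2), which is bounded by $C\sigma$, and we draw $r$ uniformly from $[1,1+\sigma]$. Put
$$P=C\Big(\frac{T}{\sigma\eta}\Big)^m,\qquad K=\frac{C}{(\sigma\eta)^m},$$
where $m$ is an absolute constant and $C$ is independent of $T,\sigma,\eta$. With probability at least $1-\eta$, the global solution is unique and the following statements hold.

1. **Stability (Theorem 4.4).** A further perturbation $z$ of force and target with $\|z\|_\infty\le1/P$ moves every global solution by at most $P\|z\|_\infty$.
2. **SQP-method (Theorem 4.5).** With a trust region around the current iterate, the method converges quadratically whenever the initial state, control and adjoint are within $1/P$ of the optimal ones.
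3. **Decay of sensitivity (Theorem 5.1).** Let $Q_j=\Omega\times(j-1,j)$. For all but $\eta T$ indices $j$, the first-order response $(\delta y,\delta u)$ to any bounded $z$ satisfies
$$\|(\delta y,\delta u)\|^2_{L^2(Q_j)}\le K\sum_k e^{-|j-k|/K}\|z\|^2_{L^2(Q_k)}.$$

Thus optimal flows forget infinitesimal disturbances at a rate independent of the horizon, however unstable the state equation is. The results concern global solutions, and the convergence theorem is local. We neither optimize $m$ nor estimate how $C$ depends on $\nu$.

The proof has three main ingredients.

- The optimal value is monotone in $r$ and of size $O(T)$, and its derivative controls the $L^1$-norm of the adjoint. Hence the adjoint is bounded in time average for most $r$. This adapts Struwe's monotonicity trick [17].
- The adjoint vanishes on the wall, so the constraints are inactive in a layer along the wall. The linearized flow can be controlled from this layer at a cost polynomial in its inverse width.
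- The noise in a single time window gives quadratic growth in that window, with a constant whose distribution is controlled independently of $T$. The volume argument behind this is a variant of Jensen's lemma [5, Lemma A.3] and of the proof of the isolation lemma in [18].

We combine these local estimates with a weight of Agmon type [1]. Qualitative genericity results for perturbed minimization problems are classical [7]. That randomness makes minimizers hyperbolic was discovered for finite-dimensional Lagrangian systems without control constraints [6, 13].

Section 2 fixes the setting and states three lemmas on the state equation. Section 3 contains the optimality conditions and the probabilistic estimates. Stability and the SQP-method are treated in Section 4, and the decay of sensitivity in Section 5. Auxiliary proofs are collected in Section 6.

## 2. Notations and preliminary results

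Let $H$ and $V$ be the closures of the solenoidal test fields in $L^2(\Omega)^2$ and $H^1(\Omega)^2$, and let $\Pi$ be the Helmholtz projection. We write $A=-\Pi\Delta$, $B(y)=\Pi(y\cdot\nabla)y$, and
$$B'(a)w=\Pi\big((a\cdot\nabla)w+(w\cdot\nabla)a\big),\qquad B'(a)^*\mu=\Pi\big((\nabla a)^T\mu-(a\cdot\nabla)\mu\big).$$

We take $T\in\mathbb N$ and set $I_j=(j-1,j)$ and $Q_j=\Omega\times I_j$. Terms with a window index outside $\{1,\dots,T\}$ are omitted. The $L^p$-norms on $Q$ and $Q_j$ are $\|\cdot\|_p$ and $\|\cdot\|_{p,j}$, and $(\cdot,\cdot)$ is the scalar product of $L^2(Q)^2$.

The space $W^{2,1}_p$ consists of the solenoidal fields that vanish on the wall and have one time derivative and two space derivatives in $L^p(Q)$. We abbreviate
$$Y=W_2^{2,1},\qquad Y_0=\{w\in Y:w(0)=0\},\qquad X=W_6^{2,1},\qquad X_0=W^{5/3,6}(\Omega)^2\cap V.$$
The imbeddings $Y\hookrightarrow C([0,T];V)\cap L^6(Q)^2$ and $X\hookrightarrow C([0,T];X_0)$ have norms independent of $T$. So does the compact imbedding $X\hookrightarrow C([0,T];C^1(\bar\Omega)^2)$. Moreover,
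$$\|(a\cdot\nabla)w\|_2\le C\|a\|_Y\|w\|_Y,\qquad \|(a\cdot\nabla)w\|_6+\|(\nabla a)^Tw\|_6\le C\|a\|_X\|w\|_X.\tag{2.1}$$

Let $y_d$ be the unperturbed target. Our standing assumption is that, for some $M\ge1$,
$$\textbf{(A)}\quad\begin{cases}\|f\|_\infty\le M,\quad \|y_d\|_\infty\le M,\\ y_0,y_T\in V\cap W^{2,6}(\Omega)^2\text{ with norms at most }M,\\ M^{-1}\le -u_{a,i}\le M,\quad M^{-1}\le u_{b,i}\le M\quad\text{a.e. on }Q.\end{cases}$$
Constants $C,c>0$ depend only on $\Omega,\nu,\gamma,\alpha_T,\alpha_Q,\alpha_R$ and $M$. Exponents $m$ are absolute. All of them may change from line to line.

### 2.1. The state equation

The next three lemmas are proved in Section 6.

**Lemma 2.1.** *If the right-hand side of (1.2) is bounded by a constant $C$, then $\|y\|_{X(I_j)}\le C$ for every $j$. In particular, $\|y\|_\infty+\|\nabla y\|_\infty\le C$.*

**Lemma 2.2.** *Let $(p,Z,Z_0)$ be $(2,Y,V)$ or $(6,X,X_0)$. Suppose that $w\in Z$ satisfies $w_t+\nu Aw=\Pi(g+g')$, where $|g'|\le C(|w|+|\nabla w|)$ pointwise. Then*
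$$\|w\|_Z\le C\big(\|g\|_p+|w(0)|_{Z_0}+\|w\|_s\big),\qquad s=1,2.$$
*The same holds backward in time.*

For a state $\bar y$ as in Lemma 2.1, put
$$L=\partial_t+\nu A+B'(\bar y),\qquad L^*=-\partial_t+\nu A+B'(\bar y)^*.$$
The initial value problem for $L$ and the terminal value problem for $L^*$ are uniquely solvable in $Y$ and $X$. Their solution operators may have norms exponential in $T$, and we never use a quantitative bound for them.

**Lemma 2.3 (Control from a wall layer).** *Let $0<\delta\le1$ and $1\le j\le T$. There is a linear map assigning to each $z\in L^2(Q)^2$ supported in $\bar Q_j$ a pair $(w,h)\in Y_0\times L^2(Q)^2$ supported in $\bar Q_j\cup\bar Q_{j+1}$, such that*
$$Lw=\Pi(h+z),\qquad h=0\ \text{ where }\operatorname{dist}(x,\partial\Omega)>\delta,\qquad \|w\|_Y+\|h\|_2\le C\delta^{-3}\|z\|_2.$$

### 2.2. The random perturbation

Let $\phi_n$ be the orthonormal eigenfunctions of $A$. The $n$-th eigenvalue is comparable to $n$, and Agmon's inequality gives $|\phi_n|_\infty\le Cn^{1/2}$, see [19]. With normalizing factors $c_l$, the functions
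$$e_{jln}(x,t)=c_l\,1_{I_j}(t)\cos\big(\pi(l-1)(t-j+1)\big)\phi_n(x),\qquad l,n\ge1,$$
form an orthonormal basis of $L^2(I_j;H)$. We set
$$y_Q=y_d+\xi,\qquad \xi=\sigma\sum_{j,l,n}(ln)^{-2}\xi_{jln}e_{jln}.\tag{2.2}$$
The $\xi_{jln}$ are uniform on $[-1,1]$, the factor $r$ is uniform on $[1,1+\sigma]$, and all these variables are independent. Every realization satisfies $\|\xi\|_\infty\le C\sigma$.

We use the weak norms $|w|_{*,j}^2=\sum_{l,n}(ln)^{-4}(w,e_{jln})^2$. Separating the modes with $l,n\le N$ from the others gives
$$\|w\|_{2,j}^2\le N^8|w|_{*,j}^2+CN^{-2}\|w\|^2_{Y(I_j)}\qquad\text{for all }N\in\mathbb N.\tag{2.3}$$

## 3. Optimality conditions

In this section $r$ may be uniformly distributed on any interval of length $\sigma$ in $[1,3]$.

### 3.1. First-order necessary conditions

A global solution $(\bar y,\bar u)$ exists by Lemma 2.1 and weak compactness. The control-to-state map is differentiable, and there is an adjoint state $\bar\lambda\in X$ with
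$$\begin{gathered}L^*\bar\lambda=\alpha_Q\Pi(\bar y-y_Q)+\alpha_RA\bar y,\qquad \bar\lambda(T)=\alpha_T(\bar y(T)-y_T),\\ \bar u_i=\operatorname{Proj}_{[ru_{a,i},\,ru_{b,i}]}(-\bar\lambda_i/\gamma),\end{gathered}\tag{3.1}$$
see [21, Sections 2.2 and 3.1]. The reduced gradient is $\bar d=\gamma\bar u+\bar\lambda$, and $(\bar d,u-\bar u)\ge0$ for $u\in U_r$.

The critical cone $\mathcal C$ consists of all $h\in L^2(Q)^2$ with $h_i=0$ where $\bar d_i\ne0$, with $h_i\ge0$ where $\bar u_i=ru_{a,i}$, and with $h_i\le0$ where $\bar u_i=ru_{b,i}$.

For $v=(w,h)$ and $\hat v=(\hat w,\hat h)$ in $Y\times L^2(Q)^2$, put $\|v\|^2=\|w\|_Y^2+\|h\|_2^2$ and
$$\begin{aligned}\mathcal Hw&=\alpha_Qw+\alpha_RAw-B'(w)^*\bar\lambda,\\ q(v,\hat v)&=(\mathcal Hw,\hat w)+\alpha_T(w(T),\hat w(T))_H+\gamma(h,\hat h).\end{aligned}$$
The symmetric form $q$ is the second derivative of the Lagrangian. We write $q(v)=q(v,v)$. Integration by parts gives
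$$q(v)\ge\gamma\|h\|_2^2-2\int_Q|\nabla\bar\lambda|\,|w|^2.\tag{3.2}$$
Define
$$e(v)=Lw+B(w)-\Pi h,\qquad \Phi(v)=(\bar d,h)+\tfrac12q(v).$$
Thus $e(v)$ is the residual of the state equation at $(\bar y+w,\bar u+h)$. Since $J$ and $B$ are quadratic, (3.1) yields the exact expansion
$$J(\bar y+w,\bar u+h)-J(\bar y,\bar u)=\Phi(v)+(e(v),\bar\lambda)\qquad\text{for }w\in Y_0.\tag{3.3}$$

### 3.2. Growth in a single time window

**Lemma 3.1.** *Let $U$ be a compact metric space, let $F:U\to\mathbb R$ be lower semicontinuous, and let $x:U\to[-R,R]^n$ be continuous. Let $\vartheta$ be uniform on $\prod_i[-s_i,s_i]$, and let $k_i>0$. With probability at least $1-R\sum_ik_i/s_i$, there is $\bar u\in U$ such that*
$$F(u)-\vartheta\cdot x(u)\ge F(\bar u)-\vartheta\cdot x(\bar u)+\frac12\sum_ik_i\big(x_i(u)-x_i(\bar u)\big)^2\qquad\forall u\in U.$$

*Proof.* The set $G$ of all $\vartheta$ with this property is closed. We may assume $R\sum k_i/s_i<1$. Put $D=\operatorname{diag}(k_i)$. For $b\in\mathbb R^n$, choose a minimizer $u_b$ of $F-\frac12x\cdot Dx-b\cdot x$ and write $x_b=x(u_b)$. Expanding the square shows that $\Psi(b)=b+Dx_b$ belongs to $G$, with $\bar u=u_b$.

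Adding the minimality conditions for $b$ and $b'$ gives $(b-b')\cdot(x_b-x_{b'})\ge0$. Therefore $\Psi$ does not decrease distances in the Euclidean norm $(b\cdot D^{-1}b)^{1/2}$. Its inverse is $1$-Lipschitz, so $\Psi$ does not decrease outer measure.

The map $\Psi$ sends the box with half-widths $s_i-Rk_i$ into $G\cap\prod[-s_i,s_i]$. Hence the probability of $G$ is at least $\prod(1-Rk_i/s_i)\ge1-R\sum k_i/s_i$. ∎

Let $\kappa_j$ be the largest $\kappa\in[0,1]$ for which some global solution satisfies
$$J(y,u)\ge J(\bar y,\bar u)+\frac\kappa2|y-\bar y|_{*,j}^2\qquad\text{for all admissible }(y,u).\tag{3.4}$$

**Theorem 3.2.** *We have $\mathbb P(\kappa_j<s)\le Cs/\sigma$ for all $j$ and $0<s\le1$. Almost surely the global solution is unique, and*
$$q(w,h)\ge\kappa_j|w|_{*,j}^2\qquad\text{whenever }h\in\mathcal C,\ w\in Y_0,\ Lw=\Pi h.\tag{3.5}$$

*Proof.* Condition on all variables except the $\xi_{jln}$ with this $j$ and $l,n\le N$. Apply Lemma 3.1 to $U_r$ with the weak topology and
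$$x_{ln}(u)=(y(u),e_{jln}),\qquad s_{ln}=\alpha_Q\sigma(ln)^{-2},\qquad k_{ln}=s(ln)^{-4}.$$
Lemma 2.1 gives $R\le C$. Thus, except with probability $Cs/\sigma$, inequality (3.4) holds with $\kappa=s$ and with the sum defining $|\cdot|_{*,j}$ truncated at $N$. It forces all optimal states to share these coefficients, so it holds for every global solution. These events decrease in $N$, and (3.4) holds on their intersection.

It follows that almost surely all $\kappa_j$ are positive. Then the optimal state is unique, and by (3.1) so are the adjoint and the control.

For measurability, write $U_r=rU_1$ and use weak compactness. This shows that $\{\kappa_j\ge s\}$ is closed in $(r,\xi)$, and that $\bar y$ and $\bar\lambda$ depend continuously on $(r,\xi)$, in $L^2$, on the set of uniqueness.

To prove (3.5), first let $h\in\mathcal C$ be such that $\bar u+th\in U_r$ for small $t>0$. Insert this control in (3.3) and (3.4), divide by $t^2$, and let $t\to0$. Such $h$ are dense in $\mathcal C$: truncate $h_i$ at height $n$, and set it to zero where the distance of $\bar u_i$ from the bounds lies in $(0,1/n)$. ∎

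The perturbation of the target cannot be omitted. The following statement, in the spirit of [4], is proved in Section 6.

**Proposition 3.3.** *For every fixed $r$ and every choice of the remaining data in (A), there is a bounded target with at least two optimal states.*

### 3.3. Size of the adjoint state

**Theorem 3.4.** $\mathbb E\,\|\bar\lambda\|_1\le CT/\sigma$.

*Proof.* Fix $\xi$ and let $J^*(r)$ be the optimal value. It is nonincreasing in $r$, and $0\le J^*\le CT$ by Lemma 2.1.

Let $J^*$ be differentiable at $r$. The control $(1+t)\bar u$ belongs to $U_{(1+t)r}$. Comparing its cost with $J^*((1+t)r)$ and letting $t\downarrow0$ gives
$$r\,(J^*)'(r)\le(\bar d,\bar u)\le-\frac rM\|\bar d\|_1.$$
The last step uses (3.1): where $\bar d_i\ne0$, the value $\bar u_i$ is the bound of opposite sign. Hence
$$\int\|\bar d\|_1\,dr\le M\big(J^*(1)-J^*(3)\big)\le CT.$$
Since $\|\bar\lambda-\bar d\|_1\le CT$, the claim follows from Fubini's theorem. ∎

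### 3.4. Local condition numbers

Define
$$\Lambda_j=\sum_ke^{-|j-k|}\big(\kappa_k^{-1}+\|\bar\lambda\|_{1,k}\big).$$
Then $\Lambda_j\ge\kappa_j^{-1}\ge1$ and $\Lambda_{j\pm1}\le e\Lambda_j$.

Theorem 3.2 gives $\mathbb E\,\kappa_k^{-1/2}\le C\sigma^{-1/2}$. Theorem 3.4 and the Cauchy-Schwarz inequality give $\mathbb E\sum_k\|\bar\lambda\|_{1,k}^{1/2}\le CT\sigma^{-1/2}$. By subadditivity of the square root and Markov's inequality,
$$\sum_{j=1}^T\Lambda_j^{1/2}\le ST,\qquad S=\frac{C}{\sigma\eta},\tag{3.6}$$
holds with probability at least $1-\eta/3$.

Next, let
$$\mathcal W=\{(x,t)\in Q:\ |\bar\lambda(x,t)|\le\gamma/(2M)\}.$$
On $\mathcal W$ we have $\bar d=0$, and $\bar u$ has distance at least $1/(2M)$ from the bounds.

**Corollary 3.5.** *We have $|\bar\lambda|+|\nabla\bar\lambda|\le C\Lambda_j$ on $Q_j$. There are linear maps $R_j:z\mapsto(w,h)$, with supports in time as in Lemma 2.3, such that*
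$$Lw=\Pi(h+z),\qquad w(0)=0,\qquad h=0\text{ outside }\mathcal W,\qquad \|R_jz\|\le C\Lambda_j^3\|z\|_2.$$
*Every $\mu\in Y$ satisfies*
$$\|\mu\|_{2,j}\le C\Lambda_j^3\Big(\sum_{k=j}^{j+1}\big(\|L^*\mu\|_{2,k}+\|1_{\mathcal W}\mu\|_{2,k}\big)+1_{\{j=T\}}|\mu(T)|_H\Big).\tag{3.7}$$

*Proof.* Apply Lemma 2.2 with $p=6$ and $s=1$ to $e^{-|t-j|}\bar\lambda$. The derivative of the weight contributes a term of the type $g'$. By Lemma 2.1, the weighted right-hand side of (3.1) is bounded in $L^6$, and the terminal value is bounded in $X_0$. This proves the first claim.

Since $\bar\lambda$ vanishes on the wall, $\mathcal W$ contains the layer of width $\delta=c/\Lambda_j$ during $I_j\cup I_{j+1}$. Lemma 2.3 now provides $R_j$.

Finally, $(w,h)=R_j(1_{Q_j}\mu)$ satisfies
$$\|\mu\|_{2,j}^2=(w,L^*\mu)+(w(T),\mu(T))_H-(h,\mu),$$
and $w(T)=0$ if $j<T$ by the construction in Section 6.2. This gives (3.7). ∎

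## 4. SQP-method

Given $(y_n,u_n,\lambda_n)$, the SQP-subproblem is
$$\begin{gathered}\min\ J(y,u)-\big(B(y-y_n),\lambda_n\big)\qquad\text{subject to}\\ y_t+\nu Ay+B(y_n)+B'(y_n)(y-y_n)=\Pi(f+u),\qquad y(0)=y_0,\qquad u\in U_r.\end{gathered}\tag{$P^n$}$$

Throughout this section we assume (3.6), except where its probability is discussed. Then $T$ and all $\Lambda_j$ are bounded by $\Lambda=(ST)^2$. The letter $P$ denotes deterministic quantities of the form $C\Lambda^m$, which may increase from line to line. A number is called *small* if it is at most $1/P$ for a suitable such $P$. We write
$$|||(w,h,\mu)|||=\|w\|_X+\|h\|_\infty+\|\mu\|_X.$$

Summing (3.7) over $j$ and using Lemma 2.2, we obtain for $\mu\in X$
$$\|\mu\|_X\le P\big(\|L^*\mu\|_6+|\mu(T)|_{X_0}+\|1_{\mathcal W}\mu\|_2\big).\tag{4.1}$$

### 4.1. Quadratic growth

**Lemma 4.1.** *There is a linear map $R:z\mapsto(w,h)$ on $L^2(Q)^2$ with $w\in Y_0$, $Lw=\Pi(h+z)$, $h=0$ outside $\mathcal W$, and*
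$$\|Rz\|+\|h\|_\infty\le P\|z\|_2.$$

*Proof.* Among all pairs with the first three properties, let $Rz$ minimize $\|w\|_2^2+\|h\|_2^2$. This defines a linear map. Comparison with $\sum_jR_j(1_{Q_j}z)$, followed by Lemma 2.2, gives $\|Rz\|\le P\|z\|_2$.

The optimality condition is $h=-1_{\mathcal W}\mu$, where $L^*\mu=w$ and $\mu(T)=0$. By (4.1),
$$\|h\|_\infty\le C\|\mu\|_X\le P(\|w\|_6+\|h\|_2)\le P\|z\|_2.\qquad∎$$

**Lemma 4.2.** *Let $v=(w,h)$ with $w\in Y_0$ and $\bar u+h\in U_r$.*

*(i) If $e(v)=0$, then $\|v\|^2\le P\,\Phi(v)$.*

*(ii) There is $P_0$ of the form $C\Lambda^m$ such that $\Phi(v)\ge P_0^{-1}\|v\|^2-P_0\|e(v)\|_2^2$ whenever $\|v\|$ is small.*

*Proof.* (i) Here $w$ is a difference of two states, so $\|w\|_\infty\le C$. Lemma 2.2 gives $\|w\|_Y\le C(\|h\|_2+\|w\|_2)$. Together with (3.2) and $(\bar d,h)\ge0$, this yields
$$\|v\|^2\le C\Phi(v)+C\Lambda\|w\|_2^2.$$
By (3.3) and (3.4), $|w|_{*,j}^2\le2\Lambda\Phi(v)$ for every $j$. Hence (2.3) gives
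$$\|w\|_2^2\le2N^8T\Lambda\,\Phi(v)+CN^{-2}\|v\|^2.$$
Choose $N^2$ to be a sufficiently large multiple of $\Lambda$.

(ii) Let $0<\beta\le\frac12$ and $v_\beta=(1-\beta)v$. On $\mathcal W$, the control $\bar u+h_\beta$ has distance at least $\beta/(2M)$ from the bounds. Moreover,
$$e(v_\beta)=(1-\beta)e(v)-\beta(1-\beta)B(w).$$
For small $\|v\|$, the contraction principle and (2.1) provide a solution of
$$\hat v=-R\big(e(v_\beta)+B'(w_\beta)\hat w+B(\hat w)\big)$$
with
$$\|\hat v\|+\|\hat h\|_\infty\le P\big(\|e(v)\|_2+\|v\|^2\big)\le P\|v\|.$$
By construction, $e(v_\beta+\hat v)=0$. If $P\|v\|\le\beta/(2M)$, the corresponding control is admissible. Since $(\bar d,\hat h)=0$, part (i) gives
$$P^{-1}\|v_\beta+\hat v\|^2\le\Phi(v_\beta+\hat v)\le\Phi(v)+P\big(\beta\|v\|^2+\|v\|\|\hat v\|+\|\hat v\|^2\big).$$
The constants do not depend on $\beta$, and $\|v_\beta+\hat v\|^2\ge\frac18\|v\|^2-\|\hat v\|^2$. First fix $\beta$ small. Then apply Young's inequality, and take $\|v\|$ small enough to absorb the term $P\|v\|^4$. ∎

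### 4.2. $L^\infty$-stability of global solutions

We treat two perturbed problems at once. By (3.3), both have the form
$$\min\ \Phi(v)-G(w)\qquad\text{subject to}\qquad e(v)=g(w),\quad w\in Y_0,\quad \bar u+h\in U_r.\tag{4.2}$$

*Case D (perturbed data).* The pair $(f,y_Q)$ is replaced by $(f+z_f,y_Q+z_Q)$. With $z=(z_f,z_Q)$, put
$$g=\Pi z_f,\qquad G(w)=\alpha_Q(z_Q,w),\qquad \varepsilon=\|z\|_\infty.$$

*Case S (the subproblem $(P^n)$).* With $w_n=y_n-\bar y$ and $\mu_n=\lambda_n-\bar\lambda$, put
$$g(w)=B(w-w_n),\qquad G(w)=(B(w-w_n),\mu_n),\qquad \varepsilon=(\|w_n\|_X+\|\mu_n\|_X)^2.$$

In both cases (2.1) implies
$$\|g(w)\|_2\le P(\varepsilon+\|w\|_Y^2),\qquad |G(w)-G(0)|\le P\big(\varepsilon\|w\|_Y+\varepsilon^{1/2}\|w\|_Y^2\big).\tag{4.3}$$

**Proposition 4.3.** *There is $P_1$ of the form $C\Lambda^m$ such that the following holds for small $\varepsilon$.*

*(a) Problem (4.2) has a feasible point $\tilde v$ with $\|\tilde v\|\le P\varepsilon$ and $\tilde h=0$ outside $\mathcal W$.*

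*(b) If $v$ is feasible, $\|v\|\le1/P_1$, and its objective value does not exceed that of $\tilde v$, then $\|v\|\le P\varepsilon$.*

*(c) If such a $v$ is a local solution, with adjoint state $\bar\lambda+\mu$, then $|||(w,h,\mu)|||\le P\varepsilon$.*

*Proof.* (a) The map $g-B$ has norm at most $P\varepsilon$ at zero and has a small Lipschitz constant near zero. The contraction principle therefore solves $\tilde v=R(g(\tilde w)-B(\tilde w))$ with $\|\tilde v\|+\|\tilde h\|_\infty\le P\varepsilon$. The control is admissible because $\tilde h$ is supported in $\mathcal W$.

(b) Since $(\bar d,\tilde h)=0$, we have $\Phi(\tilde v)\le P\varepsilon^2$. By hypothesis, $\Phi(v)\le\Phi(\tilde v)+G(w)-G(\tilde w)$. Lemma 4.2(ii) and (4.3) give
$$\|v\|^2\le P\big(\varepsilon^2+\varepsilon\|v\|+\varepsilon^{1/2}\|v\|^2+\|v\|^4\big).$$
The last two terms can be absorbed, and (b) follows.

(c) In Case D, the state and adjoint equations read
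$$Lw=\Pi(h+z_f)-B(w),\qquad L^*\mu=\mathcal Hw-B'(w)^*\mu-\alpha_Q\Pi z_Q.\tag{4.4}$$
In Case S they read
$$Lw=\Pi h+B(w_n)-B'(w_n)w,\qquad L^*\mu=\mathcal Hw-B'(w_n)^*\mu-B'(w-w_n)^*\mu_n.$$
In both cases $\mu(T)=\alpha_Tw(T)$. Since $h$ is bounded, $w$ and $\mu$ belong to $X$.

In Case D we have $\|w\|_\infty\le C$ by Lemma 2.1. So in both cases Lemma 2.2 and (b) give
$$\|w\|_X\le P(\varepsilon+\|h\|_6),\qquad \|h\|_6\le P\varepsilon^{1/3}\|h\|_\infty^{2/3}.\tag{4.5}$$
In particular, $\|w\|_X$ is small. The terms $B'(w)^*\mu$ and $B'(w_n)^*\mu$ can therefore be absorbed in (4.1), which yields
$$\|\mu\|_X\le P\big(\varepsilon+\|h\|_6+\|1_{\mathcal W}\mu\|_2\big).$$

The projection formula gives $\|h\|_\infty\le\|\mu\|_\infty/\gamma$. On $\mathcal W$ it also gives $|h_i|\ge\min\{|\mu_i|/\gamma,\,1/(2M)\}$, and hence
$$|\mu_i|\le(\gamma+2M\|\mu\|_\infty)|h_i|\qquad\text{on }\mathcal W.$$
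Using $\|h\|_2\le P\varepsilon$, we arrive at
$$\|\mu\|_X\le P\big(\varepsilon+\varepsilon^{1/3}\|\mu\|_X^{2/3}+\varepsilon\|\mu\|_X\big).$$
Young's inequality gives $\|\mu\|_X\le P\varepsilon$. The bounds for $h$ and $w$ follow from the projection formula and (4.5). ∎

**Theorem 4.4.** *Assume (A), and let $(r,\xi)$ be as in Section 2.2. There are a number $P=C(T/(\sigma\eta))^m$ and an event $\mathcal E$ of probability at least $1-\eta$ with the following properties. On $\mathcal E$, the global solution is unique and (3.6) holds. For every $z$ with $\|z\|_\infty\le1/P$, each global solution of the problem with data $(f+z_f,y_Q+z_Q)$ and its adjoint satisfy*
$$|||(y_z-\bar y,\ u_z-\bar u,\ \lambda_z-\bar\lambda)|||\le P\|z\|_\infty.$$

*Proof.* In view of Proposition 4.3, we have to show that all these global solutions lie within $1/P_1$ of $(\bar y,\bar u)$. We compare with a slightly larger box.

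Let $\tau\in(0,1]$ be a deterministic number to be fixed below. We have
$$\int_1^{1+\sigma}\big(J^*(r)-J^*(r+\tau)\big)\,dr\le\int_1^{1+\tau}J^*(r)\,dr\le C\tau T.$$
Hence $J^*(r)-J^*(r+\tau)\le P\tau$ with probability at least $1-\eta/3$. Let $\mathcal E$ be the event that this inequality holds and that (3.6) holds for both $r$ and $r+\tau$. Then $\mathbb P(\mathcal E)\ge1-\eta$.

Let $\|z\|_\infty\le\tau/M$ be small. Both $(\bar y,\bar u)$ and $(y_z,u_z+z_f)$ are admissible for the problem with data $(f,y_Q)$ and box $U_{r+\tau}$. Comparing $(y_z,u_z)$ with the point from Proposition 4.3(a), we find
$$J(y_z,u_z+z_f)\le J^*(r)+P\|z\|_\infty\le J^*(r+\tau)+P\tau.$$
The same bound holds for $J(\bar y,\bar u)$. By Lemma 4.2(i), applied at $r+\tau$, both pairs lie within $P\tau^{1/2}$ of the solution for that box. Thus
$$\|(y_z-\bar y,u_z-\bar u)\|\le P\tau^{1/2},$$
with $P$ independent of $\tau$. Choose $\tau=(PP_1)^{-2}$. ∎

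### 4.3. Local convergence of the SQP-method

Since $(P^n)$ need not be convex, it has to be localized. In [21] this is done by a ball around the unknown $\bar u$. We use instead the trust region
$$\|(y-y_n,u-u_n)\|\le\Delta.\tag{4.6}$$
The next iterate $(y_{n+1},u_{n+1})$ is any global minimizer of $(P^n)$ under (4.6), and $\lambda_{n+1}$ is the associated adjoint state of $(P^n)$. As in the finite-dimensional theory of Bonnans [2], strict complementarity is not needed.

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, there is $P=C(T/(\sigma\eta))^m$ such that the following holds on $\mathcal E$. Put*
$$E_n=|||(y_n-\bar y,\ u_n-\bar u,\ \lambda_n-\bar\lambda)|||.$$
*If $0<\Delta\le1/P$ and $E_1\le\Delta/P$, then all iterates exist, (4.6) is never active, and*
$$E_{n+1}\le PE_n^2,\qquad E_{n+1}\le\tfrac12E_n\qquad\text{for all }n\ge1.$$

*Proof.* Suppose that $E_n\le\Delta/P$, and use Case S, where $\varepsilon\le E_n^2$. For $P$ large enough, both $(w_n,u_n-\bar u)$ and $\tilde v$ have norm at most $\Delta/4$. Thus $\tilde v$ satisfies (4.6).

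The feasible set is therefore nonempty and weakly compact. The term containing $B$ in the objective is weakly continuous on bounded subsets of $Y$, so a minimizer $v$ exists.

Any minimizer satisfies $\|v\|\le2\Delta\le1/P_1$. Proposition 4.3(b) improves this to $\|v\|\le\Delta/4$. Hence (4.6) is inactive, and $v$ is a local solution of $(P^n)$. Part (c) gives the quadratic estimate. After enlarging $P$, it also gives $E_{n+1}\le E_n/2$, and induction completes the proof. ∎

## 5. Exponential decay of sensitivity

Section 4 used only the largest of the numbers $\Lambda_j$. We now use their distribution along the time axis.

**Theorem 5.1.** *Under the assumptions of Theorem 4.4, there is $K=C(\sigma\eta)^{-m}$, independent of $T$, such that the following holds on $\mathcal E$. There is a set $\mathcal G\subset\{1,\dots,T\}$ with at least $(1-\eta)T$ elements, depending only on the realization $(r,\xi)$. Let $z=(z_f,z_Q)$ be bounded, and let $(y^s,u^s)$ be any global solutions for the data $(f+sz_f,y_Q+sz_Q)$. Then, for every $i\in\mathcal G$,*
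$$\limsup_{s\downarrow0}\frac{\|y^s-\bar y\|_{Y(I_i)}^2+\|u^s-\bar u\|_{2,i}^2}{s^2}\le K\sum_{k=1}^Te^{-|i-k|/K}\|z\|_{2,k}^2.$$

*Proof.* We write $P_j$ for quantities of the form $C\Lambda_j^m$.

STEP 1: *The linearized optimality system.* By Theorem 4.4, the difference quotients of state, control and adjoint are bounded in $X\times L^\infty\times X$. Every sequence $s\downarrow0$ has a subsequence along which the quotients of state and adjoint converge, weakly in $X$ and uniformly, to limits $w$ and $\mu$.

The scalar projection is Lipschitz continuous and directionally differentiable. Hence the quotients of the controls converge almost everywhere and boundedly to a function $h$ with
$$h\in\mathcal C,\qquad(\gamma h+\mu)\cdot h=0\ \text{ on }Q,\qquad \gamma h+\mu=0\ \text{ on }\mathcal W.\tag{5.1}$$
By (4.4), the quotients of the states converge strongly in $Y$, and
$$Lw=\Pi(h+z_f),\quad w(0)=0,\qquad L^*\mu=\mathcal Hw-\alpha_Q\Pi z_Q,\quad \mu(T)=\alpha_Tw(T).$$
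It suffices to estimate $v=(w,h)$.

Put $a_j^2=\|w\|_{Y(I_j)}^2+\|h\|_{2,j}^2$ and $\zeta_j=\|z\|_{2,j}$. From (3.7) and (5.1),
$$\|\mu\|_{2,j}\le P_j(a_j+a_{j+1}+\zeta_j+\zeta_{j+1}).\tag{5.2}$$
The adjoint equation gives
$$q(v,\hat v)=(\mu,L\hat w)+\gamma(h,\hat h)+\alpha_Q(z_Q,\hat w)\qquad\text{for all }\hat v\in Y_0\times L^2(Q)^2.\tag{5.3}$$
For a Lipschitz function $\chi(t)$ we have $q(\chi v,\hat v)=q(v,\chi\hat v)$. Taking $\hat v=\chi^2v$ in (5.3) and using (5.1), we obtain
$$q(\chi v)=(\mu,\,2\chi\dot\chi w+\chi^2z_f)+\alpha_Q(z_Q,\chi^2w).\tag{5.4}$$

STEP 2: *Reduction to the weak norms.* Let $A_j,Z_j,W_j,F_j$ be the $\ell^2$-norms over $|k-j|\le2$ of $a_k$, $\zeta_k$, $\|w\|_{2,k}$ and $|w|_{*,k}$, respectively.

Take $0\le\chi\le1$ with $\chi=1$ on $I_j$, support in $[j-2,j+1]$, and $|\dot\chi|\le1$. Then (3.2), (5.2) and (5.4) give
$$\|\chi h\|_2^2\le P_j(W_j+Z_j)(A_j+Z_j).$$
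By Lemma 2.2, applied to $\chi w$, the same bound holds for $a_j^2$. Let $0<\beta<1$. Young's inequality and (2.3), with $N^2$ of order $\beta^{-2}P_j$, yield
$$a_j^2\le\beta A_j^2+\beta^{-9}P_j(F_j^2+Z_j^2).\tag{5.5}$$

STEP 3: *A slowly varying test function.* Let $0<\theta\le1$ and $m_0\ge1$ be parameters to be fixed. Define
$$\ell(t)=\ell_k=\theta\Lambda_k^{-2m_0}\ \text{ on }I_k,\qquad \varrho(s,t)=\Big|\int_s^t\ell\,\Big|.$$
Neighboring values $\ell_k$ differ by a factor of at most $e^{2m_0}$. In this step the constants $C$ may depend on $m_0$, but the exponents in $P_k$ do not. Neither depends on $\theta$.

Fix $j$ and put $\chi(t)=e^{-\varrho(j,t)}$, so that $|\dot\chi|=\ell\chi$. Define
$$\hat v=\sum_kR_k\big(1_{Q_k}(\dot\chi w+\chi z_f)\big).$$
By Corollary 3.5,
$$\|\hat w\|_{Y(I_k)}+\|\hat h\|_{2,k}\le P_k\,\chi(k)\sum_{n=k-1}^k(\ell_na_n+\zeta_n).\tag{5.6}$$
We have $L(\chi w-\hat w)=\Pi(\chi h-\hat h)$. Moreover, $\chi h-\hat h\in\mathcal C$, since $\chi\ge0$ and $\hat h$ is supported in $\mathcal W$. Thus (3.5) applies to $\chi v-\hat v$.

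By (5.3) and the last identity in (5.1),
$$q(\chi v,\hat v)=(\mu,\,\chi\dot\chi w+\chi^2z_f+\dot\chi\hat w)+\alpha_Q(z_Q,\chi\hat w).$$
When we subtract twice this from (5.4), the terms $(\mu,\chi\dot\chi w)$ cancel:
$$q(\chi v-\hat v)=q(\hat v)-(\mu,\,2\dot\chi\hat w+\chi^2z_f)+\alpha_Q(z_Q,\,\chi^2w-2\chi\hat w).$$
Every contribution that does not involve $z$ is now of second order in $\ell$. Using (5.2), (5.6) and $2a\zeta\le\ell^2a^2+\ell^{-2}\zeta^2$, we find
$$q(\chi v-\hat v)\le\Sigma_j:=\sum_kP_k\,e^{-2\varrho(j,k)}\big(\ell_k^2a_k^2+\ell_k^{-2}\zeta_k^2\big).$$

On $I_j$, write $w=(\chi w-\hat w)+(1-\chi)w+\hat w$, and note that $|1-\chi|\le\ell_j$ there. Then (3.5) and (5.6) give $|w|_{*,j}^2\le C\Lambda_j\Sigma_j$.

Insert this in (5.5), and fix $m_0$ as an upper bound for the exponents of $\Lambda_j$ and $\Lambda_k$ that occur in the factors $\Lambda_j$, $P_j$ and $P_k$ and their products. The result is
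$$a_j^2\le\beta A_j^2+C\beta^{-9}\Lambda_j^{m_0}\sum_k\Lambda_k^{m_0}e^{-2\varrho(j,k)}\big(\ell_k^2a_k^2+\ell_k^{-2}\zeta_k^2\big).\tag{5.7}$$

STEP 4: *Absorption.* Put $x_k=\Lambda_k^{-m_0}a_k^2$. Since $\Lambda_k^{2m_0}\ell_k=\theta$, inequality (5.7) becomes
$$x_j\le C\beta\sum_{|k-j|\le2}x_k+C\beta^{-9}\sum_ke^{-2\varrho(j,k)}\big(\theta\ell_kx_k+\theta^{-2}\Lambda_k^{5m_0}\zeta_k^2\big).$$
Because $\ell\le1$,
$$\sum_k\ell_ke^{-\varrho(j,k)}\le e\int_0^T\ell(t)e^{-\varrho(j,t)}\,dt\le2e.$$
Fix $i$ and put $\hat x=\max_ke^{-\varrho(i,k)}x_k$. Multiply the inequality for $x_j$ by $e^{-\varrho(i,j)}$ and use the triangle inequality for $\varrho$. This gives
$$\hat x\le C(\beta+\beta^{-9}\theta)\,\hat x+C\beta^{-9}\theta^{-2}\sum_k\Lambda_k^{5m_0}e^{-\varrho(i,k)}\zeta_k^2.$$
Choose first $\beta$ and then $\theta$ so that the coefficient of $\hat x$ on the right is at most $\frac12$. Both choices are independent of $T,\sigma,\eta$. We conclude that, for every $i$,
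$$a_i^2\le C\Lambda_i^{m_0}\sum_k\Lambda_k^{5m_0}e^{-\varrho(i,k)}\zeta_k^2.\tag{5.8}$$

STEP 5: *Choice of $\mathcal G$.* Put $S'=3S/\eta$. Let $\mathcal G$ consist of those $i$ for which
$$\sum_{|k-i|\le n}\Lambda_k^{1/2}\le(2n+1)S'\qquad\text{for all }n\ge0.$$
By (3.6) and the Hardy-Littlewood maximal inequality on $\mathbb Z$, at most $3ST/S'=\eta T$ indices lie outside $\mathcal G$.

Let $i\in\mathcal G$ and $n=|i-k|\ge1$. Then $\Lambda_i\le S'^2$ and $\Lambda_k\le(3nS')^2$. The distance $\varrho(i,k)$ is a sum of $n$ values $\ell_p$ with $|p-i|\le n$, and the mean of the corresponding $\Lambda_p^{1/2}$ is at most $3S'$. Jensen's inequality gives
$$\varrho(i,k)\ge\theta(3S')^{-4m_0}\,n.$$
Insert these bounds in (5.8), and use half of the exponential decay to absorb the power of $n$. This proves the claim with $K=CS'^m$. ∎

## 6. Proofs

### 6.1. Proofs of Lemmas 2.2 and 2.1

On a bounded smooth domain, the Stokes system satisfies
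$$\|w\|_Z\le C\big(\|w_t+\nu Aw\|_p+|w(0)|_{Z_0}\big)$$
with $C$ independent of $T$, see [10]. The imbedding $Z(I_j)\hookrightarrow L^p(I_j;W^{1,p})$ is compact. Ehrling's lemma therefore gives, for every $\beta>0$,
$$\|g'\|_{p,j}\le\beta\|w\|_{Z(I_j)}+C_\beta\|w\|_{s,j}.$$
Take the $\ell^p$-norm over $j$, use $s\le p$, and choose $\beta$ small. This proves Lemma 2.2.

For Lemma 2.1, the energy inequality and the uniform Gronwall lemma give $\sup_t|y(t)|_V\le C$, see [19, Chapter III.2]. Hence $(y\cdot\nabla)y$ is bounded in $L^\infty(0,T;L^{3/2})$.

By [9], the Stokes semigroup satisfies
$$|e^{-t\nu A}\Pi g|_{W^{11/6,p}}\le Ct^{-23/24}e^{-ct}|g|_{L^p},\qquad p\in\{3/2,4\}.$$
Duhamel's formula bounds $y(t)$ uniformly in $W^{11/6,3/2}\hookrightarrow W^{1,4}$. Then $(y\cdot\nabla)y$ is bounded in $L^\infty(0,T;L^4)$. A second application bounds $y(t)$ uniformly in $W^{11/6,4}\hookrightarrow C^1(\bar\Omega)$.

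Thus $(y\cdot\nabla)y$ is bounded and $y\in X$. Lemma 2.2, applied to $e^{-|t-j|}y$, completes the proof. ∎

### 6.2. Proof of Lemma 2.3

We use the following null controllability result, which follows by duality from the Carleman estimate of Fernández-Cara, Guerrero, Imanuvilov and Puel [8, Theorem 1].

*Let $D$ be a disc and $\omega\Subset D$ a smaller disc. Let $a$ be a solenoidal field on $D\times(0,1)$ that vanishes on $\partial D$, with $a\in L^\infty$ and $a_t\in L^2$. For the no-slip Navier-Stokes system linearized at $a$, every initial value $w_0\in H(D)$ can be steered to zero at time $1$ by a control in $L^2(\omega\times(0,1))^2$ of norm at most $C'|w_0|_{L^2}$. The constant $C'$ depends only on $D,\omega,\nu$ and bounds for the two norms of $a$.*

Choose $D\supset\bar\Omega$ and $\omega\Subset D\setminus\bar\Omega$. Extend $\bar y$ and $z$ by zero. By Lemma 2.1, the extension of $\bar y$ satisfies the hypotheses above uniformly on all windows, and it is uniformly Lipschitz in space. Write
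$$\mathcal Dw=w_t-\nu\Delta w+(\bar y\cdot\nabla)w+(w\cdot\nabla)\bar y.$$

On $D\times I_j$, solve $\mathcal D\tilde w+\nabla\tilde p=z$ for a solenoidal no-slip field with $\tilde w(j-1)=0$. If $j<T$, steer $\tilde w$ to zero during $I_{j+1}$ with the control of minimal norm supported in $\omega$. Set $\tilde w=0$ at all other times. Then $\tilde w$ depends linearly on $z$, its $W_2^{2,1}$-norm is at most $C\|z\|_2$, and
$$\mathcal D\tilde w+\nabla\tilde p=z\qquad\text{in }Q.$$

Write $\tilde w=\nabla^\perp\psi$ with $\psi=0$ on $\partial D$. The norm of $\psi$ in $L^2(H^3)\cap H^1(H^1)$ is at most $C\|z\|_2$. Choose $\chi_\delta\in C_c^\infty(\Omega)$ with $\chi_\delta=1$ where $\operatorname{dist}(x,\partial\Omega)\ge\delta$, and with $|\nabla^k\chi_\delta|\le C\delta^{-k}$ for $k\le3$. On $Q$, set
$$w=\nabla^\perp(\chi_\delta\psi),\qquad h=\mathcal D(w-\tilde w).$$
Then $h$ is supported in the wall layer, and $\mathcal Dw+\nabla\tilde p=h+z$. At most three derivatives fall on $\chi_\delta$, which gives the asserted bound. If $j<T$, then also $w(T)=0$. ∎

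### 6.3. Proof of Proposition 3.3

We first show that the set $\mathcal R$ of admissible states, which is compact in $L^2(Q)^2$, is not convex.

Let $y_1$ be the uncontrolled state on $[0,\frac12]$. Choose a solenoidal test field $\phi$ with $B(\phi)\ne0$. For small $\beta>0$, the field $y_2=y_1+\beta t\phi$ is also an admissible state on $[0,\frac12]$. For $t>\frac12$, continue both states with a control $u^*$ that minimizes $u\cdot B(\phi)$ pointwise over the box.

Suppose that their midpoint is the state of some $u\in U_r$. Then $\Pi(u-u^*)=-\frac14B(y_1-y_2)$ for $t>\frac12$. For $t$ close to $\frac12$, the right-hand side has negative scalar product with $B(\phi)$. This contradicts the choice of $u^*$.

By compactness, the orthogonal projection $\mathcal R_N$ of $\mathcal R$ onto the span $\mathcal F$ of sufficiently many $e_{jln}$ is not convex either. Let $J_0$ be the objective with target zero, and define the convex function
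$$\varphi(g)=\max\{\alpha_Q(g,y)-J_0(y,u):\ (y,u)\text{ admissible}\},\qquad g\in\mathcal F.$$

Suppose that every target $g\in\mathcal F$ has a unique optimal state. Then $\varphi$ is differentiable, with gradient in $\alpha_Q\mathcal R_N$. On the other hand, $J_0$ is bounded on the admissible pairs. Hence $\varphi(g)-\alpha_Q(b,g)$ attains its minimum for every $b$ in the relative interior of $\operatorname{conv}\mathcal R_N$. All such $b$ therefore belong to $\mathcal R_N$. Since $\mathcal R_N$ is closed, it is convex, which is a contradiction. ∎

## References

[1] S. Agmon. *Lectures on exponential decay of solutions of second-order elliptic equations.* Princeton University Press, 1982.

[2] J. F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[3] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

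[4] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields*, 12:421–431, 2022.

[5] M. G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27:1–67, 1992.

[6] W. E, K. Khanin, A. Mazel, and Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. *Ann. of Math.*, 151:877–960, 2000.

[7] I. Ekeland and G. Lebourg. Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces. *Trans. Amer. Math. Soc.*, 224:193–216, 1976.

[8] E. Fernández-Cara, S. Guerrero, O. Yu. Imanuvilov, and J.-P. Puel. Local exact controllability of the Navier-Stokes system. *J. Math. Pures Appl.*, 83:1501–1542, 2004.

[9] Y. Giga. Domains of fractional powers of the Stokes operator in $L_r$ spaces. *Arch. Rational Mech. Anal.*, 89:251–265, 1985.

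[10] Y. Giga and H. Sohr. Abstract $L^p$ estimates for the Cauchy problem with applications to the Navier-Stokes equations in exterior domains. *J. Funct. Anal.*, 102:72–94, 1991.

[11] L. Grüne, M. Schaller, and A. Schiela. Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs. arXiv:2008.13001, 2020.

[12] M. Hinze and K. Kunisch. Second order methods for optimal control of time-dependent fluid flow. *SIAM J. Control Optim.*, 40:925–946, 2001.

[13] K. Khanin and K. Zhang. Hyperbolicity of minimizers and regularity of viscosity solutions for a random Hamilton-Jacobi equation. *Comm. Math. Phys.*, 355:803–837, 2017.

[14] S. Na and M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.*, 30:1527–1554, 2020.

[15] E. Özkaya, N. R. Gauger, D. Marinc, and H. Foysi. On the stability of gradient based turbulent flow control without regularization. arXiv:1804.11154, 2018.

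[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.

[17] M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.*, 160:19–64, 1988.

[18] N. Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, TR15-080, 2015.

[19] R. Temam. *Infinite-dimensional dynamical systems in mechanics and physics.* Springer, New York, second edition, 1997.

[20] F. Tröltzsch. On the Lagrange-Newton-SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.

[21] D. Wachsmuth. Analysis of the SQP-method for optimal control problems governed by the instationary Navier-Stokes equations based on $L^p$-theory. Preprint 13-2004, Institut für Mathematik, TU Berlin, 2004.

[22] S. Zamorano. The turnpike property for two-dimensional Navier-Stokes equations. arXiv:1601.04984, 2016.
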